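\documentclass[letterpaper,11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,cite}

\newenvironment{proof}{\noindent\textbf{Proof. }}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\operatorname{vol}}

\title{The Minimum Number of Adaptive Thresholds for Set Membership State Estimation of Smooth Nonlinear Systems on Compact Trapping Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Set membership state estimation is studied for sensors that only compare their current input with adjustable thresholds. The system is either continuously differentiable with a compact trapping region, or linear, and bounded additive disturbances act on all states and outputs. Thresholds can be placed freely, and multiple sensors are read one after the other. It is shown that, for all small disturbance bounds, the feasible state set can be driven from any compact initial set to a radius proportional to the bound if and only if the system is detectable and a number $\gamma$ is smaller than one. This number compares the growth of tangent volumes with the number of outcomes of the measurements that are sensitive to them. When the condition holds, $\gamma$ is also the infimum of the achievable exponential convergence rates. A closed form is obtained for linear systems. For $C^2$ systems with at most countably many periodic orbits, all having cyclic monodromy matrices, and for almost every polynomial perturbation of the outputs, the condition says that the number of bits per sample exceeds the maximal volume growth rate. One binary sensor then suffices whenever this rate is below one bit. For particular outputs, the required number of thresholds can be the square of the generic one.
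\end{abstract}

\section{Introduction}

A threshold sensor reports which of a few intervals contains the current value of a scalar signal. It stores no analog data and runs no model of the plant. If a remote estimator is allowed to move the thresholds, it decides which question is asked at each time, but the question can only concern the present output.

Casini, Garulli and Vicino \cite{CGV23} formulated the choice of these thresholds as a set membership problem, and asked how many of them are needed to keep the feasible state set bounded. For a first-order linear system with pole $a$ and $d$ thresholds, they found that a large uncertainty contracts by the factor $|a|/(d+1)$, so that the answer is $d+1>|a|$. For higher-order single-output linear systems they gave a sufficient condition. Nonlinear systems, and schemes exploiting the geometry of several outputs, were left for future work.

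This paper identifies the number that replaces $|a|/(d+1)$ for smooth nonlinear systems on a compact trapping region, with any number of states and of sequentially read sensors. Together with detectability, this number decides whether the uncertainty can be brought down to the order of the noise level. It also gives the best convergence rate.

\subsection{Related work}

Recursive computation of the states compatible with unknown-but-bounded (UBB) disturbances goes back to \cite{S68,BR71}. Current algorithms for nonlinear systems are compared in \cite{HA26}. Threshold adaptation in this framework was introduced for linear systems in \cite{CGV24,CGV23}. The condition of \cite[Th.~3]{CGV23}, which concerns uniform quantizers, amounts to $d+1>\sum_l|a_l|$, where $z^n+a_1z^{n-1}+\dots+a_n$ is the characteristic polynomial.

Exact limits are known for more powerful encoders. For linear systems, the critical data rate is the logarithm of the product of the moduli of the unstable eigenvalues \cite{WB97,TM04,NE04}, and multiple sensors are treated in \cite{MS05}. For nonlinear systems, this role is played by topological entropy \cite{Sav06}, estimation entropy \cite{LM18} and restoration entropy \cite{MP19,KMP21}, depending on the estimation objective. The encoders attaining these limits either measure the state or reconstruct it from unquantized outputs. Schemes that quantize the output directly come with sufficient conditions for particular classes, such as linear \cite{SH11} and Lur'e systems \cite{FAE06}. We know of no earlier necessary and sufficient condition for general nonlinear systems observed through threshold sensors.

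Several ideas used below have a history. Querying a quantile of a measure on the candidates goes back to Horstein \cite{H63}, and weighting competing candidates is the basis of the weighted majority algorithm \cite{LW94}. In contextual search, where the unknown is constant, Paes Leme and Schneider \cite{PS18} track one volume for each dimension, while Liu, Paes Leme and Schneider \cite{LPS21} use inflated sets and queries slightly off the median. The genericity argument follows the method of the embedding theorems \cite{T81,SYC91}. The use of critical subspaces in the linear case is borrowed from the theory of Brascamp--Lieb inequalities \cite{BCCT08}.

\subsection{Paper contribution}

Two difficulties separate threshold sensors from general encoders. First, a measurement is wasted whenever the output is insensitive to the directions in which the state is uncertain, and its bits cannot be saved for later. Second, the feasible set of a nonlinear system may consist of many distant pieces, which all expand and must share the same thresholds. We show that the first effect has an exactly computable cost, and that for detectable systems the second requires no additional thresholds.

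For the systems and sensors defined in Section \ref{sec:problem}, the contributions are:
\begin{itemize}
\item[i)] a necessary and sufficient condition for estimation with finite noise gain from an arbitrary compact initial set, together with the optimal convergence rate (Theorem \ref{th:main});
\item[ii)] a closed form of the condition for multi-output linear systems (Theorem \ref{th:lin});
\item[iii)] a proof that, for $C^2$ systems satisfying a condition on the periodic orbits, threshold sensors on generic outputs attain the limit given by volume growth (Theorem \ref{th:gen});
\item[iv)] a chaotic system for which turning a single sensor changes the minimum number of thresholds from $a$ to $a^2$, for any even $a\ge2$.
\end{itemize}

Sections \ref{sec:prelim} and \ref{sec:problem} set up the notation and the problem. The main theorem is stated in Section \ref{sec:general} and specialized in Section \ref{sec:special}. Section \ref{sec:policy} describes the threshold selection mechanism, Section \ref{sec:ex} works out examples, and Section \ref{sec:conc} concludes. Proofs are collected in the appendices.

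\section{Definitions and preliminaries}\label{sec:prelim}

The norm $\|\cdot\|$ is Euclidean and $\cB$ is its closed unit ball. The radius of a set is $\rad(S)=\inf_z\sup_{x\in S}\|x-z\|$. We write $\cG_j$ for the compact space of $j$-dimensional subspaces of $\rr^n$, and $\vol_j$ for $j$-dimensional volume. The number $\|u_1\wedge\dots\wedge u_j\|$ is the volume of the parallelotope spanned by $u_1,\dots,u_j$. For a matrix $M$ and $V\in\cG_j$, the factor by which $M$ multiplies volumes in $V$ is
\[
\det(M|V)=\|Me_1\wedge\dots\wedge Me_j\|,
\]
where $e_1,\dots,e_j$ is an orthonormal basis of $V$. For a nonempty bounded set $S$, let
\[
\omega_j(S)=\sup_{x_0,\dots,x_j\in S}\|(x_1-x_0)\wedge\dots\wedge(x_j-x_0)\|.
\]
A \emph{box} with center $\bar x$, orthonormal axes $e_1,\dots,e_n$ and half-sides $s_1\ge\dots\ge s_n\ge0$ is a set $\bar x+Q$ with $Q=\{\sum_l\xi_le_l:|\xi_l|\le s_l\}$. We put $\sigma_0=1$ and
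\[
\sigma_j=s_1\cdots s_j,\qquad V_j=\operatorname{span}(e_1,\dots,e_j),\qquad Q_j=Q\cap V_j.
\]

\begin{proposition}\label{pr:box}
Every nonempty compact set $S$ lies in a box centered at a point of $S$ and such that $\sigma_j\le\omega_j(S)$ for $j=1,\dots,n$.
\end{proposition}

The next fact is a version of a standard compactness principle for growth rates (compare \cite{Sch98}).

\begin{proposition}\label{pr:ext}
Let $Y$ be a nonempty compact metric space and $\varphi:Y\to Y$ any map. Let $q_N:Y\to[0,\infty)$, $N\ge1$, be upper semicontinuous, with $q_{N+N'}(y)=q_N(y)\,q_{N'}(\varphi^N(y))$. Then $g=\lim_N(\max_Yq_N)^{1/N}$ exists and equals the infimum over $N$. Moreover, some $y\in Y$ satisfies $q_N(y)\ge g^N$ for all $N$.
\end{proposition}

Both propositions are proved in Appendix \ref{app:props}. We also use two classical inequalities. The Brunn--Minkowski inequality \cite{G02} states that $\vol_j(E+F)^{1/j}\ge\vol_j(E)^{1/j}+\vol_j(F)^{1/j}$ for nonempty bounded convex sets $E,F\subset\rr^j$. The Hadamard--Fischer inequality \cite{HJ13} states that the principal minors of a positive definite matrix $G$ satisfy $\det G_{I\cup J}\det G_{I\cap J}\le\det G_I\det G_J$.

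\section{Problem formulation}\label{sec:problem}

The plant is
\begin{align}
x(k+1)&=f(x(k))+w(k),\label{eq:sys1}\\
z_i(k)&=h_i(x(k))+v_i(k),\qquad i=1,\dots,p,\label{eq:sys2}
\end{align}
with state $x(k)\in X\subseteq\rr^n$ and scalar outputs $z_i(k)$. The disturbances are arbitrary sequences with $\|w(k)\|\le\delta$ and $|v_i(k)|\le\delta$, where $\delta$ is known. The following assumption is in force throughout.

\begin{assumption}\label{as:1}
One of these two cases holds.
\begin{itemize}
\item[(a)] $X$ is nonempty and compact, $f$ and the $h_i$ are $C^1$ on a neighborhood of $X$, and $f(X)\subset\operatorname{int}X$. Only values of $\delta$ with $f(X)+\delta\cB\subseteq X$ are considered.
\item[(b)] $X=\rr^n$, $f(x)=Ax$ and $h_i(x)=C_ix$.
\end{itemize}
\end{assumption}

In both cases $f$ and the $h_i$ have a common Lipschitz constant $L\ge2$ on $X$. Hence, with $f^t$ the $t$-th iterate of $f$,
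\begin{equation}\label{eq:lip}
\|x(k+t)-f^t(x(k))\|\le L^t\delta .
\end{equation}

Sensor $i$ has $d_i\ge1$ thresholds $\tau_{i,1}(k)<\dots<\tau_{i,d_i}(k)$ and returns
\[
y_i(k)=\#\{l:\ z_i(k)>\tau_{i,l}(k)\}.
\]
Equivalently, it reports the interval $I_{k,i}$ containing $z_i(k)$, out of $d_i+1$ possible ones. We set $D=\prod_i(d_i+1)$. At each time the sensors are read in the order $1,\dots,p$. A \emph{policy} chooses the thresholds of each measurement as a function of all earlier measurements, including those already taken at the same time. It may depend on $\delta$ and on the nonempty compact set $\Xi_0\subseteq X$ of possible initial states.

The feasible state sets are given by $\Xi(0|-1)=\Xi_0$ and
\[
\Xi(k|k)=\Xi(k|k-1)\cap\bigcap_i\cM_i(k),\qquad \Xi(k+1|k)=f(\Xi(k|k))+\delta\cB,
\]
where $\cM_i(k)=\{x\in X:h_i(x)\in I_{k,i}+[-\delta,\delta]\}$. The radius of information $\rho(k)$ of a policy is the largest value of $\rad(\Xi(k|k))$ over the measurement sequences that can occur. It is the smallest worst-case error of any estimate of $x(k)$.

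On a compact $X$, boundedness of $\rho(k)$ is automatic, so the relevant requirement is that $\rho(k)$ become comparable to the noise level. We say that \emph{finite gain} is achievable if there are $K,\bar\delta>0$ such that, for every $\Xi_0$ and $\delta\in(0,\bar\delta]$, some policy gives
\begin{equation}\label{eq:gain}
\limsup_{k\to\infty}\rho(k)\le K\delta .
\end{equation}
A \emph{rate} $\lambda\in(0,1)$ is achievable if there are $K,\bar\delta>0$ such that, for every $\Xi_0$ and $\delta\in[0,\bar\delta]$, some policy gives
\begin{equation}\label{eq:rate}
\rho(k)\le K\big(\lambda^k\rad(\Xi_0)+\delta\big)\qquad\text{for all }k\ge0 .
\end{equation}
In case (a) both definitions include $\Xi_0=X$, so no initial estimate is assumed.

The system is \emph{detectable} if $\|f^k(x)-f^k(x')\|\to0$ whenever $x,x'\in X$ satisfy $h_i(f^k(x))=h_i(f^k(x'))$ for all $i$ and all $k\ge0$.

\section{General case}\label{sec:general}

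Let $\Phi_t(x)$ and $C_i(x)$ be the Jacobians of $f^t$ and $h_i$ at $x$. The sensitivity of measurement $(t,i)$ to the initial state is the row vector
\[
\ell_{t,i}(x)=C_i(f^t(x))\,\Phi_t(x).
\]
We say that this measurement \emph{sees} a subspace $V$ at $x$ if $\ell_{t,i}(x)V\ne\{0\}$. Define
\begin{equation}\label{eq:q}
q_N(x,V)=\frac{\det(\Phi_N(x)|V)}{D_N(x,V)},\qquad
D_N(x,V)=\prod_{\substack{0\le t<N,\ 1\le i\le p\\ \ell_{t,i}(x)V\ne\{0\}}}(d_i+1).
\end{equation}
For a small uncertainty lying along $V$, the numerator is its volume growth over $N$ steps. The denominator counts the outcomes of the measurements able to divide it. The \emph{contraction factor} of the system is
\begin{equation}\label{eq:gamma}
\gamma=\max_{1\le j\le n}\gamma_j,\qquad
\gamma_j=\lim_{N\to\infty}\Big(\max_{x\in X,\,V\in\cG_j}q_N(x,V)\Big)^{\frac1{jN}} .
\end{equation}

The limits exist by Proposition \ref{pr:ext}. Indeed, seeing $V$ is an open condition, so $q_N$ is upper semicontinuous. The product rule holds with $\varphi(x,V)=(f(x),V')$, where $V'\in\cG_j$ is any subspace containing $\Phi_1(x)V$; if the dimension of the image drops, both sides of the rule vanish. In case (b), $q_N$ does not depend on $x$ and one takes $Y=\cG_j$.

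\begin{theorem}\label{th:main}
Consider system \eqref{eq:sys1}--\eqref{eq:sys2} under Assumption \ref{as:1}, with freely placed thresholds and sequentially read sensors. The following statements are equivalent.
\begin{itemize}
\item[(i)] Finite gain is achievable.
\item[(ii)] Some rate $\lambda\in(0,1)$ is achievable.
\item[(iii)] The system is detectable and $\gamma<1$.
\end{itemize}
When they hold, every rate $\lambda\in(\gamma,1)$ is achievable, with no restriction on $\delta$ in case (b), and no rate $\lambda<\gamma$ is achievable.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

For $f(x)=ax$ and $h(x)=x$ one finds $\gamma=|a|/(d+1)$, the factor in \cite[Th.~2]{CGV23}. Since the limits in \eqref{eq:gamma} are infima, $\gamma<1$ has a finite-horizon certificate: it holds exactly when, for some $N$, one has $q_N(x,V)<1$ for all $x\in X$ and $V\neq\{0\}$.

\begin{remark}
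A quantizer with $d\le2$ is always uniform, so Theorem \ref{th:main} is then exact for the quantizers of \cite{CGV23}. For $d\ge3$ our policy uses unequal spacings, and we claim only the necessity of (iii) for uniform quantizers. The same applies if the thresholds of several sensors must be set simultaneously. That restriction can matter: two simultaneous sensors of the same scalar produce at most $d_1+d_2+1$ cells, rather than $(d_1+1)(d_2+1)$.
\end{remark}

\section{Linear systems and generic outputs}\label{sec:special}

For linear systems, only invariant subspaces need to be examined.

\begin{theorem}\label{th:lin}
In case (b) of Assumption \ref{as:1},
\begin{equation}\label{eq:lin}
\gamma=\max_V\left(\frac{\det(A|V)}{D_V}\right)^{1/\dim V},\qquad D_V=\prod_{i:\,C_iV\ne\{0\}}(d_i+1),
\end{equation}
where $V$ ranges over the nonzero $A$-invariant subspaces. For any given $\delta>0$ and $\Xi_0$, some policy keeps $\rho(k)$ bounded if and only if $\det(A|V)<D_V$ for all such $V$.
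\end{theorem}
\begin{proof}
See Appendix \ref{app:lin}.
\end{proof}

These are inequalities of the type found in \cite{MS05} for encoders with memory. For a detectable single-output system, they say that $d+1$ exceeds the product of the moduli of the eigenvalues outside the unit circle.

For nonlinear systems the natural benchmark is the volume growth rate
\begin{equation}\label{eq:H}
H=\log_2\max\{1,\Omega_1,\dots,\Omega_n\},\qquad
\Omega_j=\lim_{N\to\infty}\Big(\max_{x\in X,\,V\in\cG_j}\det(\Phi_N(x)|V)\Big)^{1/N}.
\end{equation}
This is the singular value formula for restoration entropy. Under the hypotheses of \cite{MP19,KMP21}, it is the critical data rate for an encoder that measures the whole state, without noise and from a small initial error. That identification is not used in our proofs.

Recall that a matrix is \emph{cyclic} if its minimal and characteristic polynomials coincide.

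\begin{theorem}\label{th:gen}
In case (a) of Assumption \ref{as:1}, let $f$ and the $h_i$ be $C^2$. Suppose that $f$ has at most countably many periodic points in $X$, and that $\Phi_T(x)$ is cyclic at each of them, $T$ being the minimal period of $x$. Then, for Lebesgue almost every $p$-tuple of polynomials $\pi_i$ of degree at most $4n+1$, the system with outputs $h_i+\pi_i$ is detectable and, for all $d_1,\dots,d_p$,
\begin{equation}\label{eq:gen}
\gamma=\max_{1\le j\le n}(\Omega_j/D)^{1/j}.
\end{equation}
For these outputs, finite gain is achievable if and only if $\sum_i\log_2(d_i+1)>H$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:gen}.
\end{proof}

The hypothesis on periodic points holds, for instance, if all periodic orbits are hyperbolic and have simple multipliers. For such a system, the minimum number of thresholds on one generic scalar output is $\lfloor2^H\rfloor$. If $H<1$, one binary sensor suffices to find the state anywhere in $X$ and then track it with error $O(\delta)$, whatever the dimension $n$.

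\section{Threshold selection based on set approximations}\label{sec:policy}

The policy behind Theorem \ref{th:main} combines two rules. The first refines a cover of the feasible set by boxes. The second discards the parts of a fine cover that do not contain the state.

\subsection{Refinement}

Let $\Theta>1$ and $g_j=j(2n+1-j)/2$. A box has \emph{scale} $r>0$ if its center lies in $X$ and
\begin{equation}\label{eq:scale}
s_n\ge r,\qquad \sigma_j\le\Theta^{g_j}r^j,\quad j=1,\dots,n .
\end{equation}
A cube of half-side $r$ centered in $X$ has scale $r$. Every box of scale $r$ lies within distance $\sqrt n\,\Theta^nr$ of its center.

Suppose that $P$ such boxes cover $\Xi(k|k-1)$. Fix a block length $N$ and a margin $\eta>0$. Index the measurement of sensor $i$ at time $k+t$, $0\le t<N$, by $\alpha=(t,i)$, and call $I_\alpha$ the reported interval. Each box $\bar x+Q$ has the linearized predictions
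\[
\zeta_\alpha(\xi)=h_i(f^t(\bar x))+\ell_\alpha(\bar x)\xi,\qquad\xi\in Q .
\]
To each box we attach $n$ measures $\mu_1,\dots,\mu_n$, where $\mu_j$ is initially the uniform probability on $Q_j$. The measure $\mu_j$ is \emph{active} at $\alpha$ if the restriction of $\ell_\alpha(\bar x)$ to $V_j$ has norm larger than $\eta$. The thresholds of measurement $\alpha$ are chosen so that
\begin{equation}\label{eq:quantile}
\sum_{\rm active}\mu_j\{\zeta_\alpha\le\tau_{i,l}\}=\frac{l}{d_i+1}\sum_{\rm active}\mu_j(Q_j),\qquad l=1,\dots,d_i,
\end{equation}
where the sums run over the active measures of all boxes. This is possible because $\zeta_\alpha$ has no atoms under an active measure. If the active mass is zero, the thresholds are arbitrary. After the measurement, each active measure is restricted to $\{\zeta_\alpha\in I_\alpha\}$ and multiplied by $d_i+1$. The others are left unchanged.

By \eqref{eq:quantile}, the total mass stays equal to $nP$ whatever is reported. This conservation law is what lets one set of thresholds serve all boxes and all dimensions at once.

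\begin{lemma}\label{le:refine}
Let $\gamma<\lambda<1$. For every sufficiently large $N$ there exist $\eta>0$, $\Theta>1$ and $r_0>0$, with $r_0=\infty$ in case (b), such that the following holds. If $0<r\le r_0$, $4L^N\delta\le r$, and $P$ boxes of scale $r$ cover $\Xi(k|k-1)$, then under rule \eqref{eq:quantile} the set $\Xi(k+N|k+N-1)$ is covered by at most $2P-1$ boxes of scale $\lambda^Nr$.
\end{lemma}

Thus one box remains one box. Many boxes may double in number, but for large $N$ this is slow compared with the decrease of their size.

\subsection{Elimination}

Consider $P$ candidate states $\bar x\in X$ at time $k$, each with initial weight one, and a tolerance $\beta>0$. At measurement $\alpha=(t,i)$, each surviving candidate predicts $\zeta=h_i(f^t(\bar x))$. Let $\hat z$ be a weighted median, so that each of $\{\zeta\le\hat z\}$ and $\{\zeta\ge\hat z\}$ carries at least half of the weight. A candidate is an \emph{upper outlier} if $\zeta>\hat z+4\beta$ and a \emph{lower outlier} if $\zeta<\hat z-4\beta$. Only one threshold is used:
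\begin{equation}\label{eq:median}
\tau=\begin{cases}\hat z+2\beta&\text{if the upper outliers weigh at least as much as the lower ones,}\\ \hat z-2\beta&\text{otherwise.}\end{cases}
\end{equation}
The measurement tells on which side of $\tau$ the output lies. Candidates whose prediction is farther than $\beta$ from that half-line are discarded, and the weights of the surviving outliers are doubled.

\begin{lemma}\label{le:elim}
In case (a), let the system be detectable with $\gamma<1$. There exist $c_0,\nu>0$ such that the following holds. Let $0<\varepsilon\le1$ and $\delta\le\varepsilon$, and let $P$ balls of radius $\varepsilon$ centered in $X$ cover $\Xi(k|k-1)$. Apply rule \eqref{eq:median} to their centers for $T$ steps, with suitable $T$ and $\beta$ depending only on $\varepsilon$. Then
\[
\diam\Xi(k+T|k+T-1)\le c_0P^{2/\nu}\varepsilon^\nu .
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:main}. The complete policy refines a cover of $X$ for a fixed number of blocks, runs the elimination once, and then refines a single box forever. In the last phase only that box is carried from one block to the next. We make no claim of computational efficiency, and the constants produced by the proofs can be very large.

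\section{Examples}\label{sec:ex}

\subsection{Case study: an expanding map of the circle}

Identify $\rr^2$ with $\mathbb C$. Let $a\ge2$ be an even integer and
\[
X=\{\tfrac12\le|x|\le2\},\qquad f(x)=x^a/|x|^a,\qquad h(x)=\operatorname{Re}(e^{-\mathrm i\vartheta}x),
\]
where the sensor direction satisfies $(a-1)\vartheta\notin\pi\mathbb Z$. Here $H=\log_2a$.

The system is detectable. If two orbits with initial angles $\theta,\theta'$ have equal outputs and never merge, then $a^k(\theta+\theta')\equiv2\vartheta\pmod{2\pi}$ for all $k\ge1$. This forces $2(a-1)\vartheta\equiv0$, which is excluded.

The Jacobian of $f$ has rank one, so $\gamma_2=0$. After one step a line is either annihilated or tangent to the unit circle. A tangent line is stretched by $a$ at every step, and the sensor fails to see it exactly at the points $\pm e^{\mathrm i\vartheta}$. These points have the same image, so at most one of them is periodic, and an orbit visits a nonperiodic point at most once. Therefore
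\[
\gamma=\begin{cases}a/(d+1)&\text{if neither point is periodic,}\\ a/(d+1)^{1-1/T}&\text{if one has minimal period }T,\end{cases}
\]
where $T\ge2$ by the condition on $\vartheta$. By Theorem \ref{th:main}, the minimum number of thresholds is $a$ in the first case and $\lfloor a^{T/(T-1)}\rfloor$ in the second. For $\vartheta=2\pi/(a+1)$ one has $T=2$, and $a^2$ thresholds are needed. Hence no quantity depending on $f$ alone can give the answer for all detectable outputs.

\subsection{The H\'enon map}

Let $f(x)=(1-1.4x_1^2+x_2,\ 0.3x_1)$ and $h(x)=x_1$, and let $X$ be the trapping quadrilateral of \cite{H76}, on which $|x_1|\le1.33$. Two consecutive outputs determine the state, so the system is detectable. In the norm $\max\{|\xi_1|,13|\xi_2|\}$, the Jacobian expands every vector by at most $3.9$. It multiplies the norm of an unseen vector ($\xi_1=0$) by $1/13$. For $d=3$ this gives $\gamma_1\le0.975$, while $\gamma_2=\sqrt{0.3/4}$. Three thresholds on $x_1$ therefore suffice for \eqref{eq:rate} from $\Xi_0=X$. We do not claim that three is the minimum.

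\subsection{Linear systems}

For the $2\times2$ Jordan block with eigenvalue $a$ in \cite[Example~3]{CGV23}, the condition given there for uniform quantizers is $d+1>a^2+2|a|$. With freely placed thresholds, the exact condition is $d+1>a^2$. At $a=3$ the two counts are $15$ and $9$. For an observable chain of $n$ integrators, the condition of \cite{CGV23} asks for $2^n-1$ thresholds, whereas Theorem \ref{th:lin} shows that one is enough.

\section{Conclusions}\label{sec:conc}

For $C^1$ systems on a compact trapping region and for linear systems, finite-gain estimation with freely placed, sequentially adapted thresholds has been characterized by detectability and the inequality $\gamma<1$. Under the hypotheses of Theorem \ref{th:gen}, generic outputs need no more bits than volume growth dictates. Particular outputs can need more, by an amount that $\gamma$ determines. The exact conditions for uniform quantizers with $d\ge3$, and for simultaneously adapted sensors, are not settled here. Policies with moderate constants and computational cost are another subject for further study.

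\appendix

\section{Proofs of Propositions \ref{pr:box} and \ref{pr:ext}}\label{app:props}

For Proposition \ref{pr:box}, pick $\bar x\in S$. Given $e_1,\dots,e_{j-1}$, let $x_j\in S$ be farthest from $\bar x+\operatorname{span}(e_1,\dots,e_{j-1})$, and let $s_j$ be its distance. Let $e_j$ be the direction of the component of $x_j-\bar x$ orthogonal to this span, or any unit vector orthogonal to the span if $s_j=0$. The $s_j$ are nonincreasing, and $|\langle x-\bar x,e_j\rangle|\le s_j$ for $x\in S$. Finally, $\sigma_j=\|(x_1-\bar x)\wedge\dots\wedge(x_j-\bar x)\|\le\omega_j(S)$.

For Proposition \ref{pr:ext}, the sequence $\max_Yq_N$ is submultiplicative, which gives the first claim. The second is trivial if $g=0$. Suppose that $g>0$ and it fails. Then the open sets $\{q_N<\tilde g^N\}$, with $N\ge1$ and $0<\tilde g<g$, cover $Y$. A finite subcover gives $N_0$ and one $\tilde g<g$ such that every $y$ has some $N\le N_0$ with $q_N(y)<\tilde g^N$. Split any orbit segment into such pieces and a remainder shorter than $N_0$. This gives $\max_Yq_N\le c\,\tilde g^N$ for a constant $c$ and all $N$, a contradiction.

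\section{Proof of Theorem \ref{th:main}}\label{app:main}

Clearly (ii) implies (i). We first prove the lemmas of Section \ref{sec:policy} and deduce that (iii) makes every $\lambda\in(\gamma,1)$ achievable. The lower bounds come last.

\subsection{Proof of Lemma \ref{le:refine}}

\emph{Constants.} Since $\gamma<\lambda$, for all large $N$ one has
\begin{equation}\label{eq:N}
2^n\,n\,n!\;q_N(x,V)<\tfrac12\lambda^{jN}\qquad\text{for all }x\in X,\ V\in\cG_j,\ 1\le j\le n .
\end{equation}
Define $D_N^\eta$ and $q_N^\eta$ as in \eqref{eq:q}, counting only the measurements for which $\ell_\alpha(x)$ has norm larger than $\eta$ on $V$. The sets on which $q_N^\eta$ satisfies the inequality in \eqref{eq:N} are open, increase as $\eta\downarrow0$, and cover $X\times\cG_j$. By compactness we can fix $\eta$ so that \eqref{eq:N} holds for $q_N^\eta$. In case (b) only compactness of $\cG_j$ is needed.

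Below, $c_1,\dots,c_4$ depend on the system, $N$ and $\eta$, but not on $\Theta$, $r$ or $P$. The value of $\Theta$ is fixed at the end of the proof. Given $\Theta$, take $r_0$ so small that, for $r\le r_0$, the first-order Taylor remainders of $f^N$ and of $h_i\circ f^t$, $t<N$, are at most $r/2$ at all points of $X$, for increments of norm at most $\sqrt n\,\Theta^nr$. In case (b) the remainders vanish. By \eqref{eq:lip} and $4L^N\delta\le r$, every trajectory starting from $x(k)=\bar x+\xi$ in one of the boxes then satisfies
\begin{equation}\label{eq:linear}
|z_\alpha-\zeta_\alpha(\xi)|\le r,\qquad\|x(k+N)-f^N(\bar x)-M\xi\|\le r,
\end{equation}
where $M=\Phi_N(\bar x)$ and $z_\alpha$ is the output at measurement $\alpha$.

\emph{Splitting the boxes.} At the end of the block, the measure $\mu_j$ of a box is
\[
\mu_j=\frac{D_N^\eta(\bar x,V_j)}{2^j\sigma_j}\,\vol_j|_{E_j},\qquad
E_j=\{\xi\in Q_j:\zeta_\alpha(\xi)\in I_\alpha\text{ whenever $\mu_j$ is active at }\alpha\}.
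\]
If its mass $W$ exceeds $n$, cut the box by $\lceil W/n\rceil-1<W/n$ hyperplanes orthogonal to $e_1$ that divide this mass equally. Do this for every measure of every box. The masses sum to $nP$, so at most $P-1$ hyperplanes are used. We obtain at most $2P-1$ closed pieces $\bar x+\Sigma$, with $\Sigma\subseteq Q$, each satisfying
\begin{equation}\label{eq:piece}
\vol_j(E_j\cap\Sigma)\le\frac{2^jn\,\sigma_j}{D_N^\eta(\bar x,V_j)},\qquad j=1,\dots,n .
\end{equation}
Fix a piece. Let $S\subseteq X$ be the set of states $x(k+N)$ reached by trajectories that start in it and are compatible with the measurements. It suffices to enclose each nonempty $S$ in a box of scale $\lambda^Nr$.

\emph{Projected volumes.} Put $s_{n+1}=r$ and fix $j\le n$. Let $\Pi_j$ be the orthogonal projection onto $V_j$. For $\xi\in\Sigma$ one has $\Pi_j\xi\in Q_j\cap\Sigma$, because the cuts involve only the first coordinate, and $\|\xi-\Pi_j\xi\|\le\sqrt n\,s_{j+1}$. Also $r\le s_{j+1}$. By \eqref{eq:linear}, if $\bar x+\xi$ starts a compatible trajectory, then $\Pi_j\xi$ lies in the convex set
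\[
F_j=\{\xi\in Q_j\cap\Sigma:\operatorname{dist}(\zeta_\alpha(\xi),I_\alpha)\le c_1s_{j+1}\text{ whenever $\mu_j$ is active at }\alpha\}.
\]
The set $F_j\setminus E_j$ is covered by at most $2pN$ strips $\{|\zeta_\alpha-\tau|\le c_1s_{j+1}\}$, where $\mu_j$ is active at $\alpha$ and $\tau$ is an endpoint of $I_\alpha$. For such an $\alpha$, some $l\le j$ has $|\ell_\alpha(\bar x)e_l|>\eta/\sqrt n$. Integrating first along $e_l$ shows that the strip occupies a fraction at most $c_1\sqrt n\,s_{j+1}/(\eta s_j)$ of $Q_j$. With \eqref{eq:piece}, this gives
\begin{equation}\label{eq:F}
\vol_j(F_j)\le\frac{2^jn\,\sigma_j}{D_N^\eta(\bar x,V_j)}+c_2\,\sigma_{j-1}s_{j+1}.
\end{equation}

\emph{The new box.} Take $x_0,\dots,x_j\in S$. By \eqref{eq:linear}, $x_l-x_0=Mu_l+u_l'$, where $u_l=\chi_l-\chi_0$ for some $\chi_0,\dots,\chi_j\in F_j$, and $\|u_l'\|\le c_3s_{j+1}$. Expand the exterior product of these $j$ vectors. Since $F_j$ contains the simplex with vertices $\chi_l$, the leading term satisfies
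\[
\|Mu_1\wedge\dots\wedge Mu_j\|\le\det(M|V_j)\,j!\,\vol_j(F_j).
\]
Every other term contains $m\le j-1$ of the vectors $Mu_l$. As $u_l\in2Q$, each $m\times m$ minor of the coordinates of the $u_l$ is at most $m!\,2^m\sigma_m$ in modulus. The term is therefore bounded by a constant times $\sigma_ms_{j+1}^{j-m}\le\sigma_{j-1}s_{j+1}$. Using \eqref{eq:F}, and \eqref{eq:N} for $q_N^\eta$, we obtain
\begin{equation}\label{eq:omega}
\omega_j(S)\le\tfrac12\lambda^{jN}\sigma_j+c_4\,\sigma_{j-1}s_{j+1}.
\end{equation}
Put $\sigma_{n+1}=\sigma_nr$. Since $g_0=0$ and $g_{n+1}=g_n$, the bound on $\sigma_j$ in \eqref{eq:scale} also holds for the indices $0$ and $n+1$. Moreover $g_{j-1}+g_{j+1}=2g_j-1$. Hence
\[
\sigma_{j-1}s_{j+1}\le\sigma_{j-1}\sqrt{s_js_{j+1}}=\sqrt{\sigma_{j-1}\sigma_{j+1}}\le\Theta^{-1/2}\,\Theta^{g_j}r^j .
\]
Fix $\Theta$ so that $c_4\Theta^{-1/2}\le\frac12\lambda^{nN}$. Then \eqref{eq:omega} gives $\omega_j(S)\le\Theta^{g_j}(\lambda^Nr)^j$ for all $j$. Apply Proposition \ref{pr:box} to the closure of $S$, and raise to $\lambda^Nr$ every half-side smaller than this value. The bounds on the products are preserved, because $g_0\le\dots\le g_n$. The result is a box of scale $\lambda^Nr$ containing $S$. \hfill$\Box$

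\subsection{Proof of Lemma \ref{le:elim}}

We need a quantitative form of detectability. Let $Y_m(x)$ be the vector of the outputs $h_i(f^t(x))$, $0\le t<m$, $1\le i\le p$.

\begin{lemma}\label{le:det}
Under the hypotheses of Lemma \ref{le:elim}, there exist $m$ and $\kappa$ such that, for all $x,x'\in X$,
\begin{equation}\label{eq:det}
\|f^m(x)-f^m(x')\|\le\tfrac12\|x-x'\|+\kappa\|Y_m(x)-Y_m(x')\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
Since $\gamma_1<1$, there is $m_0$ such that $q_m<1/4$ on $X\times\cG_1$ for all $m\ge m_0$. For such $m$, a unit vector $\xi$ annihilated by all $\ell_{t,i}(x)$, $t<m$, satisfies $\|\Phi_m(x)\xi\|<1/4$. By compactness there is $\kappa_m$ with
\[
\|\Phi_m(x)\xi\|\le\tfrac14\|\xi\|+\kappa_m\max_{t<m,\,i}|\ell_{t,i}(x)\xi|\qquad\text{for all }x\in X,\ \xi\in\rr^n.
\]
By Taylor's formula, \eqref{eq:det} holds with $\kappa=\kappa_m$ whenever $\|x-x'\|\le\epsilon_m$, for some $\epsilon_m>0$.

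Let $Z_l$ be the compact set of pairs in $X\times X$ with $Y_{lm_0}(x)=Y_{lm_0}(x')$ and $\|f^{lm_0}(x)-f^{lm_0}(x')\|\ge\epsilon_{m_0}$. A distance at most $\epsilon_{m_0}$ is halved by $m_0$ steps with equal outputs, so $Z_{l+1}\subseteq Z_l$. By detectability the intersection of these sets is empty. Hence $Z_{l_0}=\emptyset$ for some $l_0$.

Put $m=(l_0+2)m_0$. We claim that $Y_m(x)=Y_m(x')$ implies $\|f^m(x)-f^m(x')\|\le\frac14\|x-x'\|$. If $\|x-x'\|\le\epsilon_{m_0}$, the distance is halved every $m_0$ steps. Otherwise it is below $\epsilon_{m_0}$ after $l_0m_0$ steps, and is then halved twice. Consequently $\|Y_m(x)-Y_m(x')\|_\infty$ is bounded away from zero on the compact set where $\|x-x'\|\ge\epsilon_m$ and $\|f^m(x)-f^m(x')\|\ge\frac12\|x-x'\|$. Increasing $\kappa_m$ gives \eqref{eq:det} for all pairs.
\end{proof}

Let $\nu=1/\log_2(2L^m)$, and let $l\ge0$ be the largest integer with $(2L^m)^l\varepsilon\le1$. Choose $T=lm$ and $\beta=3L^T\varepsilon$. Then
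\begin{equation}\label{eq:beta}
\beta\le3\cdot2^{-l},\qquad2^{-l}\le2\varepsilon^\nu .
\end{equation}
By \eqref{eq:lip}, the states and outputs of a trajectory starting in one of the balls stay within $\beta$ of those predicted from its center. If the trajectory is compatible with the measurements, that center is never discarded. So every feasible state at time $k+T$ is within $\beta$ of $f^T(\bar x)$ for some survivor $\bar x$.

The total weight never increases. Consider $\tau=\hat z+2\beta$, the other case being symmetric. If the output exceeds $\tau$, all candidates with $\zeta\le\hat z$ are discarded. At most half of the weight remains, and it is at most doubled. If the output does not exceed $\tau$, the upper outliers are discarded, which removes at least as much weight as is added by doubling the lower ones. It follows that each survivor has been an outlier at most $\log_2P$ times.

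The predictions of two survivors thus differ by at most $8\beta$, except at no more than $2\log_2P$ measurements. Divide the $T$ steps into $l$ windows of length $m$, and let $u_s$ be the distance between the two noiseless orbits after $s$ windows. In a window without exceptions, \eqref{eq:det} gives $u_{s+1}\le\frac12u_s+8\kappa\beta$. In any other window, $u_{s+1}\le L^mu_s\le2L^m(\frac12u_s+8\kappa\beta)$. Therefore
\[
u_l\le(2L^m)^{2\log_2P}\big(2^{-l}\diam X+16\kappa\beta\big)=P^{2/\nu}\big(2^{-l}\diam X+16\kappa\beta\big).
\]
Adding $2\beta$ and using \eqref{eq:beta} proves the lemma. \hfill$\Box$

\subsection{Sufficiency}

Assume (iii) and fix $\lambda\in(\gamma,1)$. Take $N$ large enough for Lemma \ref{le:refine}. In case (a), require also
\begin{equation}\label{eq:race}
2^{2/\nu}\lambda^{N\nu}<1,
\end{equation}
which is possible because $\nu$ does not depend on $N$.

Suppose that $\Xi(k_1|k_1-1)$ lies in one box of scale $r$, with $4L^N\delta\le r\le r_0$. A box of a given scale lies in a box of any larger scale, obtained by raising its small half-sides. Repeated use of Lemma \ref{le:refine} with $P=1$ thus yields, after $b$ blocks, one box of scale $r_b=\max\{\lambda^{Nb}r,4L^N\delta\}$. During the next block, the feasible states stay within $L^N(\sqrt n\,\Theta^nr_b+\delta)$ of the orbit of its center. Hence, for a constant $K_1$,
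\begin{equation}\label{eq:track}
\rad(\Xi(k|k))\le K_1(\lambda^{k-k_1}r+\delta),\qquad k\ge k_1 .
\end{equation}

Let $4L^N\delta\le r_0$. If $2\rad(\Xi_0)\le r_0$, then $\Xi_0$ lies in a cube of half-side $r=\max\{2\rad(\Xi_0),4L^N\delta\}$ centered at any of its points. Now \eqref{eq:track} with $k_1=0$ gives \eqref{eq:rate}; if $r=0$ there is nothing to prove. This settles case (b), where $r_0=\infty$.

It remains to treat case (a) with $2\rad(\Xi_0)>r_0$. Cover $X$ by $P_0$ cubes of half-side $r_0$ centered in $X$. After $B$ blocks of refinement, the feasible set is covered by at most $2^BP_0$ balls centered in $X$, of radius $\varepsilon=\sqrt n\,\Theta^n\lambda^{NB}r_0$. The elimination then leaves a set of diameter at most
\[
c_0P_0^{2/\nu}(\sqrt n\,\Theta^nr_0)^\nu\,\big(2^{2/\nu}\lambda^{N\nu}\big)^B .
\]
By \eqref{eq:race}, we can fix $B$ so that this is at most $r_0$ and $\varepsilon\le1$. All these steps are valid if $4L^N\delta\le\lambda^{NB}r_0$, which determines $\bar\delta$. They end at a time $k_1$ independent of $\delta$, $\Xi_0$ and the measurements. From then on \eqref{eq:track} holds with $r=r_0$, while $\rho(k)\le\diam X$ for $k<k_1$. Since $r_0<2\rad(\Xi_0)$, the bound \eqref{eq:rate} follows.

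\subsection{Necessity}

Assume (i), and let $x,x'$ have identical noiseless outputs. For $\Xi_0=\{x,x'\}$, under any policy, the two noiseless orbits produce the same measurements and both remain feasible. Thus $\limsup_k\|f^k(x)-f^k(x')\|\le2K\delta$ for every small $\delta$, and the system is detectable.

For the bounds on $\gamma$ we may assume $\gamma>0$. Fix $j$ with $\gamma_j=\gamma$.

\begin{lemma}\label{le:pair}
There exist $x\in X$ and $V\in\cG_j$ with $q_N(x,V)\ge\gamma^{jN}$ for all $N$. In case (a) one can take $x\in X_\infty=\bigcap_kf^k(X)$. In case (b), $x$ is arbitrary.
\end{lemma}
\begin{proof}
Case (b) is Proposition \ref{pr:ext}. In case (a), $X_\infty$ is nonempty, compact and mapped into itself. Apply Proposition \ref{pr:ext} on $X_\infty\times\cG_j$, with growth rate $g\le\gamma^j$. If $\tilde g>g$, then $q_N<\tilde g^N$ on this set for some $N$. By upper semicontinuity and compactness, the same holds on $f^k(X)\times\cG_j$ for some $k$. Every orbit stays in $f^k(X)$ from time $k$ on, so $\gamma^j\le\tilde g$. Hence $g=\gamma^j$.
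\end{proof}

For this pair put $x_t=f^t(x)$ and $V^t=\Phi_t(x)V$, which has dimension $j$ because $q_t(x,V)>0$. The numbers $a_t=q_1(x_t,V^t)^{1/j}$ satisfy $a_0\cdots a_{N-1}\ge\gamma^N$.

\begin{lemma}\label{le:lower}
Fix $N$ and $\theta>0$. The following holds for all sufficiently small $\delta>0$, and for all $\delta>0$ in case (b). Suppose that, under some policy and for some measurement history, $\Xi(k_0|k_0-1)\supseteq x+\theta\delta\cB$. Then there are positive numbers $b_0=\theta\delta,b_1,\dots,b_N$ with
\[
b_{t+1}\ge a_tb_t+\delta/2\quad(t<N),\qquad b_t\le D\rho(k_0+t)\quad(t\le N).
\]
\end{lemma}
\begin{proof}
We continue the history and construct convex sets $E_t\subset V^t$ with $x_t+E_t\subseteq\Xi(k_0+t|k_0+t-1)$. Start from $E_0=\theta\delta(\cB\cap V)$.

Given $E_t$, process the sensors in order. The thresholds of sensor $i$ divide the current set according to the value of $h_i(x_t)+C_i(x_t)\xi$. Report an interval whose part has the largest volume, and keep that part. It has at least a fraction $1/(d_i+1)$ of the volume, and it is the whole set if $C_i(x_t)V^t=\{0\}$. Let $E_t^+$ be the set left after all sensors, and define
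\[
E_{t+1}=\Phi_1(x_t)E_t^++\tfrac\delta2(\cB\cap V^{t+1}).
\]
For $t\le N$ these sets lie in $c\,\delta\cB$, with $c$ independent of $\delta$, $k_0$ and the policy. For small $\delta$, the Taylor remainders of $f$ and $h_i$ at $x_t$ are thus at most $\delta/2$ on $E_t$; in case (b) they vanish. They can be absorbed in $v_i$ and $w$. By induction, $x_t+E_t^+\subseteq\Xi(k_0+t|k_0+t)$ and $E_{t+1}$ satisfies the required inclusion.

Let $b_t$ be the radius of the $j$-dimensional ball with the volume of $E_t$. The Brunn--Minkowski inequality gives the first claim. The second holds because $\vol_j(E_t)\le D\vol_j(E_t^+)$ and $\rad(E_t^+)\le\rho(k_0+t)$.
\end{proof}

\emph{Finite gain implies $\gamma<1$.} Fix $N$, and take $\delta$ small enough for Lemma \ref{le:lower} with $\theta=1$. Take $\Xi_0=X$ in case (a), and any $\Xi_0$ in case (b). By \eqref{eq:gain}, there are a policy and $k_0\ge1$ with $\rho(k)\le2K\delta$ for $k\ge k_0$. Some noiseless orbit starting in $\Xi_0$ reaches $x$ at time $k_0$: in case (a) because $x\in X_\infty$, and in case (b) because we may choose $x$ accordingly. For the measurements of this orbit, $\Xi(k_0|k_0-1)\supseteq x+\delta\cB$. The lemma gives $b_t\le2DK\delta$, and therefore
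\[
a_tb_t\le b_{t+1}-\frac\delta2\le\Big(1-\frac1{4DK}\Big)b_{t+1}.
\]
Multiplying over $t<N$ yields $\gamma^N\le2DK\,(1-\frac1{4DK})^N$. Since $N$ is arbitrary, $\gamma\le1-\frac1{4DK}<1$.

\emph{No rate below $\gamma$ is achievable.} Let $\lambda$ be achievable. Fix $N$, and take $\theta=\lambda^{-N}$ and $\Xi_0=x+\theta\delta\cB$. This set lies in $X$ for small $\delta$, because $x\in\operatorname{int}X$. Lemma \ref{le:lower} with $k_0=0$ and \eqref{eq:rate} give $\gamma^N\lambda^{-N}\delta\le b_N\le2DK\delta$. Since $N$ is arbitrary, $\gamma\le\lambda$. This completes the proof of Theorem \ref{th:main}.

\section{Proof of Theorem \ref{th:lin}}\label{app:lin}

We drop the argument $x$. An invariant subspace has $q_N(V)=(\det(A|V)/D_V)^N$, so $\gamma$ is at least the right-hand side of \eqref{eq:lin}.

For the converse, assume $\gamma>0$. The map $A$ is invertible on $R=A^n\rr^n$. Since $q_{n+N}(V)$ is either zero or $q_n(V)q_N(A^nV)$, the value of $\gamma$ is unchanged if only subspaces of $R$ are considered. For $V\subseteq R$, with inverses taken in $R$, define
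\[
\psi_N(V)=\frac{\gamma^{N\dim V}}{q_N(A^{-N}V)}=\gamma^{N\dim V}\det(A^{-N}|V)\prod_{\substack{1\le t\le N,\ 1\le i\le p\\C_iA^{-t}V\ne\{0\}}}(d_i+1),
\]
and $\psi_N(\{0\})=1$. By \eqref{eq:gamma}, $\liminf_N\psi_N(V)^{1/N}\ge1$ for every $V$. Call $V$ \emph{critical} if $\limsup_N\psi_N(V)^{1/N}\le1$. Proposition \ref{pr:ext}, applied to $V\mapsto q_N(A^{-N}V)$ with $\varphi=A^{-1}$ in a dimension $j$ with $\gamma_j=\gamma$, gives a nonzero critical subspace. If $V$ is critical then so is $AV$, because $\psi_{N+1}(AV)=\psi_1(AV)\psi_N(V)$.

For any subspaces $U,V\subseteq R$, there is a constant $c$ independent of $N$ such that
\begin{equation}\label{eq:sub}
\psi_N(U+V)\,\psi_N(U\cap V)\le c\,\psi_N(U)\,\psi_N(V).
\end{equation}
We check the three factors. The powers of $\gamma$ agree on the two sides. A functional that is nonzero on $U+V$ is nonzero on $U$ or on $V$, and one that is nonzero on $U\cap V$ is nonzero on both. For the determinants, take a basis of $U+V$ containing bases of $U\cap V$, $U$ and $V$, and apply the Hadamard--Fischer inequality to the Gram matrix of its image under $A^{-N}$.

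By \eqref{eq:sub}, sums of critical subspaces are critical. If $V\ne\{0\}$ is critical, then $U=V+AV+\dots+A^{n-1}V$ is critical and invariant. For this subspace, criticality means $\gamma^{\dim U}\le\det(A|U)/D_U$. This proves \eqref{eq:lin}.

If the inequalities in the theorem hold, then $\gamma<1$. Invariant subspaces of the unobservable subspace have $D_V=1$, so all unobservable eigenvalues lie inside the unit circle. The system is thus detectable, and Theorem \ref{th:main} gives boundedness for any $\delta$. Conversely, suppose that $\rho(k)$ is bounded for one $\delta>0$ and one $\Xi_0$. Lemma \ref{le:lower} holds for this $\delta$ and all $N$, so the argument following it applies with $K=\sup_k\rho(k)/\delta$ and gives $\gamma<1$.

\section{Proof of Theorem \ref{th:gen}}\label{app:gen}

Polynomials of degree at most $4n+1$ can take arbitrary values at $4n+2$ distinct points, and arbitrary gradients at $2n$ distinct points. For the values, multiply affine functions vanishing at the other points and not at the chosen one. For the gradients, multiply their squares by an affine function vanishing at the chosen point.

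We use the following dimension count. Let $y$ range over a $C^1$ manifold of dimension $u$, and let $F(y,\pi)\in\rr^{u+1}$ be $C^1$, and affine and surjective in $\pi$ for each $y$. Then $F(\cdot,\pi)$ has no zero for almost every $\pi$. Indeed, $F^{-1}(0)$ is a $C^1$ manifold whose dimension is one less than that of the space of polynomials, so its projection onto that space is a null set.

Let $\mathcal O$ be an open neighborhood of $X$ on which the maps are $C^2$ and with $f(\mathcal O)\subseteq X$. From now on $h_i$, $C_i$ and $\ell_{t,i}$ refer to the perturbed outputs. For almost every perturbation, the following four properties hold for each $i$.

\begin{itemize}
\item[(G1)] \emph{If $x\in X$ has an infinite orbit and $\Phi_t(x)\xi\ne0$ for all $t$, then $\ell_{t,i}(x)\xi=0$ for at most $2n-1$ values of $t$.}

Fix $2n$ times. Consider the pairs $(x,\xi)$, with $x\in\mathcal O$ and $\|\xi\|=1$, for which the corresponding points $f^t(x)$ are distinct and the vectors $\Phi_t(x)\xi$ are nonzero. They form a manifold of dimension $2n-1$, on which the $2n$ numbers $\ell_{t,i}(x)\xi$ depend surjectively on $\pi_i$. Apply the dimension count to each of the countably many choices of times.

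\item[(G2)] \emph{If $x\in X$ has an infinite orbit, $x'\in X$, and $f^t(x)\ne f^t(x')$ for all $t$, then $h_i(f^t(x))\ne h_i(f^t(x'))$ for some $t$.}

For such a pair one can choose $t_1<\dots<t_{2n+1}$ so that each $f^{t_l}(x)$ differs from $f^{t_l}(x')$ and from all $f^{t_s}(x)$, $f^{t_s}(x')$ with $s<l$. For fixed times this is an open condition in $\mathcal O\times\mathcal O$. Under it, the $2n+1$ functionals $\pi\mapsto\pi(f^{t_l}(x))-\pi(f^{t_l}(x'))$ are linearly independent, since each involves a point absent from the previous ones. Apply the dimension count to each choice of times.

\item[(G3)] \emph{The function $h_i$ takes distinct values at distinct periodic points.}

This excludes countably many proper affine subspaces of polynomials.

\item[(G4)] \emph{If $x$ has minimal period $T$ and $U\ne\{0\}$ is invariant under $\Phi_T(x)$, then $C_i(x)U\ne\{0\}$.}

A cyclic matrix has finitely many invariant subspaces, so this also excludes countably many proper affine subspaces.
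\end{itemize}

Consider two orbits that never merge. If one of them is infinite, their outputs differ by (G2). If both are finite, they eventually occupy distinct periodic points, and their outputs differ by (G3). The system is therefore detectable.

Since $D_N\le D^N$, the number $\gamma$ is at least the right-hand side of \eqref{eq:gen}. For the converse, assume $\gamma>0$ and take the pair $(x,V)$ of Lemma \ref{le:pair}, with $\dim V=j$. Every $\Phi_t(x)$ is injective on $V$. If the orbit of $x$ is infinite, (G1) applied to a nonzero $\xi\in V$ gives $D_N(x,V)\ge D^{N-2n+1}$. Hence $\gamma^j\le\Omega_j/D$.

Otherwise the orbit reaches a point $x'$ of minimal period $T$, and the image $V'$ of $V$ satisfies $q_{TN}(x',V')\ge c\,\gamma^{jTN}$ for some $c>0$ and all $N$. The function $q_{TN}(x',\cdot)$ is the function $q_N$ of the linear system with matrix $A=\Phi_T(x')$ and the $pT$ outputs $\ell_{t,i}(x')$, $0\le t<T$. The contraction factor of that system is thus at least $\gamma^T$. By \eqref{eq:lin}, there is an $A$-invariant subspace $U$, of dimension $u\ge1$, with
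\[
\gamma^{Tu}\le\det(A|U)/D_U .
\]
In particular $\det(A|U)>0$. Each $\Phi_t(x')U$ is then nonzero and invariant under $\Phi_T(f^t(x'))$, so (G4) gives $D_U=D^T$. Also $\det(A|U)\le\Omega_u^T$ by \eqref{eq:H}. Hence $\gamma^u\le\Omega_u/D$, which proves \eqref{eq:gen}.

Finally, since $D\ge2$, the right-hand side of \eqref{eq:gen} is smaller than one exactly when $\log_2D>H$. The last claim follows from Theorem \ref{th:main}.

\begin{thebibliography}{99}

\bibitem{CGV23} M.~Casini, A.~Garulli, and A.~Vicino, ``Adaptive threshold selection for set membership state estimation with quantized measurements,'' arXiv:2311.00611, 2023.

\bibitem{S68} F.~C. Schweppe, ``Recursive state estimation: unknown but bounded errors and system inputs,'' \emph{IEEE Trans. Automat. Control}, vol.~13, 1968.

\bibitem{BR71} D.~P. Bertsekas and I.~B. Rhodes, ``Recursive state estimation for a set-membership description of uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol.~16, 1971.

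\bibitem{HA26} N.~Holzinger and M.~Althoff, ``A comparison of set-based observers for nonlinear systems,'' arXiv:2602.03646, 2026.

\bibitem{CGV24} M.~Casini, A.~Garulli, and A.~Vicino, ``Set membership state estimation for discrete-time linear systems with binary sensor measurements,'' \emph{Automatica}, vol.~159, 2024.

\bibitem{WB97} W.~S. Wong and R.~W. Brockett, ``Systems with finite communication bandwidth constraints, Part I: state estimation problems,'' \emph{IEEE Trans. Automat. Control}, vol.~42, 1997.

\bibitem{TM04} S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Automat. Control}, vol.~49, 2004.

\bibitem{NE04} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.

\bibitem{MS05} A.~S. Matveev and A.~V. Savkin, ``Multirate stabilization of linear multiple sensor systems via limited capacity communication channels,'' \emph{SIAM J. Control Optim.}, vol.~44, 2005.

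\bibitem{Sav06} A.~V. Savkin, ``Analysis and synthesis of networked control systems: topological entropy, observability, robustness and optimal control,'' \emph{Automatica}, vol.~42, 2006.

\bibitem{LM18} D.~Liberzon and S.~Mitra, ``Entropy and minimal bit rates for state estimation and model detection,'' \emph{IEEE Trans. Automat. Control}, vol.~63, 2018.

\bibitem{MP19} A.~Matveev and A.~Pogromsky, ``Observation of nonlinear systems via finite capacity channels, Part II: restoration entropy and its estimates,'' \emph{Automatica}, vol.~103, pp.~189--199, 2019.

\bibitem{KMP21} C.~Kawan, A.~Matveev, and A.~Pogromsky, ``Remote state estimation problem: towards the data-rate limit along the avenue of the second Lyapunov method,'' \emph{Automatica}, vol.~125, 2021.

\bibitem{SH11} R.~T. Sukhavasi and B.~Hassibi, ``Error correcting codes for distributed control,'' arXiv:1112.4236, 2011.

\bibitem{FAE06} A.~L. Fradkov, B.~Andrievsky, and R.~J. Evans, ``Chaotic observer-based synchronization under information constraints,'' \emph{Phys. Rev. E}, vol.~73, 066209, 2006.

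\bibitem{H63} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inform. Theory}, vol.~9, 1963.

\bibitem{LW94} N.~Littlestone and M.~K. Warmuth, ``The weighted majority algorithm,'' \emph{Inform. and Comput.}, vol.~108, 1994.

\bibitem{PS18} R.~Paes Leme and J.~Schneider, ``Contextual search via intrinsic volumes,'' in \emph{Proc. IEEE FOCS}, 2018.

\bibitem{LPS21} A.~Liu, R.~Paes Leme, and J.~Schneider, ``Optimal contextual pricing and extensions,'' in \emph{Proc. ACM-SIAM SODA}, 2021, arXiv:2003.01703.

\bibitem{T81} F.~Takens, ``Detecting strange attractors in turbulence,'' in \emph{Dynamical Systems and Turbulence}, Lecture Notes in Math., vol.~898, Springer, 1981.

\bibitem{SYC91} T.~Sauer, J.~A. Yorke, and M.~Casdagli, ``Embedology,'' \emph{J. Stat. Phys.}, vol.~65, 1991.

\bibitem{BCCT08} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``The Brascamp--Lieb inequalities: finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol.~17, 2008.

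\bibitem{Sch98} S.~J. Schreiber, ``On growth rates of subadditive functions for semiflows,'' \emph{J. Differential Equations}, vol.~148, 1998.

\bibitem{G02} R.~J. Gardner, ``The Brunn--Minkowski inequality,'' \emph{Bull. Amer. Math. Soc.}, vol.~39, 2002.

\bibitem{HJ13} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.

\bibitem{H76} M.~H\'enon, ``A two-dimensional mapping with a strange attractor,'' \emph{Comm. Math. Phys.}, vol.~50, 1976.

\end{thebibliography}

\end{document}
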